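# One Ascent Step: A Simpler Proof of the DPAdapter Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. support their pre-training method DPAdapter with a convergence theorem for two-batch sharpness-aware minimization and a companion theorem on differentially private fine-tuning. Their proofs import earlier analyses of both algorithms. We prove both theorems, with the printed constants, from a single gradient ascent step. The step shows that the hypotheses, taken together, force the training loss to be constant.

Since this makes the original statements degenerate, we also give short, self-contained proofs that cover nonconstant losses. The convergence bound then holds with an extra factor proportional to the smoothness constant, and we show that such a factor is necessary. The privacy guarantee holds with the noise level of the original algorithm.

## 1 Introduction

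Differentially private training adds noise to gradients, and the noise costs accuracy. Wang et al. [16] propose to reduce this cost by pre-training a model whose output is insensitive to its parameters. Their method, DPAdapter, is a form of *sharpness-aware minimization* (SAM) [9] with separate batches for the perturbation and the update. Their main theorem (Theorem 1) bounds its average excess loss under a *Polyak–Łojasiewicz* (PL) condition. Their Theorem 2 bounds the excess loss after private fine-tuning.

**Challenges in the Existing Analysis.** The proof of Theorem 1 in [16] rests on two lemmas of [4], and Theorem 2 is deduced from two theorems of [18]. There is also a gap. Telescoping the last one-step inequality in the proof of Theorem 1 produces a factor $8H$, where $H$ is the smoothness constant, and this factor is absent from the conclusion. A tighter descent analysis cannot remove the dependence on $H$ (Section 5).

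**Our Solution.** We move uphill instead. Bounded gradients and the PL condition make the excess loss bounded. Smoothness and the PL condition make one ascent step multiply it by a fixed factor greater than one. Both can hold only if the excess loss is zero. The conflict between these hypotheses is known [11], and ascent along the gradient flow is used in [13]. We reduce the argument to one discrete step and apply it to [16].

**Contributions.**

- *A short proof of the stated theorems.* It needs no analysis of the iterates and no external result.
- *Convergence for nonconstant losses.* Completing one square gives the bound of Theorem 1 with the factor $32H/5$ in place of $8H$. It also covers the normalization step omitted from the analysis in [16].
- *A direct privacy proof.* One moment estimate replaces the appeal to [18].

**Roadmap.** Sections 2 and 3 give the setting and the key observation. Section 4 states the results, and Section 5 compares proofs. Sections 6–8 cover limitations, related work and conclusions. The proofs are in Appendix A.

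## 2 Background

### 2.1 Smoothness and Parameter Robustness

A function $F:\mathbb R^d\to\mathbb R$ is *$H$-smooth* if its gradient is $H$-Lipschitz. Integration along a segment then gives
$$|F(\theta+w)-F(\theta)-\langle\nabla F(\theta),w\rangle|\le \tfrac H2\|w\|^2. \tag{1}$$
The *parameter robustness* of a model $f$ is
$$\rho=\sup_{x,\ \theta,\ \Delta\ne0}|f_{\theta+\Delta}(x)-f_\theta(x)|/\|\Delta\|.$$

### 2.2 Differential Privacy

A mechanism is *$(\epsilon,\delta)$-DP* if its output laws $P,Q$ on any two datasets that differ by the replacement of one record satisfy $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$.

## 3 Problem Formulation and Key Observation

### 3.1 Problem Formulation

Given $n$ records and a nonnegative loss $\ell$, put $L_i(\theta)=\ell(f_\theta(x_i),y_i)$ for $\theta\in\mathbb R^d$. Let $L_{\mathcal B}$ be the average over a batch $\mathcal B$, let $L$ be the average over all records, and let $F=L-\inf L$. The hypotheses of [16] are that $\rho$ is finite and that the following hold.

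**Assumption 1.** $f_\theta(x)$ is $\beta$-smooth in $\theta$.

**Assumption 2.** $\ell$ is $\beta_1$-Lipschitz in its first argument.

**Assumption 3.** $\ell$ is $\beta_2$-smooth in its first argument.

**Assumption 4.** $\mathbb E_i\|\nabla L_i(\theta)-\nabla L(\theta)\|^2\le\hat\sigma^2$ for all $\theta$, with $i$ uniform.

**Assumption 5 (PL).** $F(\theta)\le\mu\|\nabla L(\theta)\|^2$ for all $\theta$.

Write $G=\beta_1\rho$ and $H=\rho^2\beta_2+\beta\beta_1$, the latter being $\hat\beta$ in [16]. The constants $G,H,\mu$ are positive.

**DPAdapter.** Each round draws fresh, independent, uniform batches $\mathcal B_1,\mathcal B_2$ of sizes $b_1,b_2$ and sets
$$\theta_{t+1}=\theta_t-\eta_2\nabla L_{\mathcal B_2}(\theta_t+\Delta_t),\qquad \Delta_t=\eta_1\nabla L_{\mathcal B_1}(\theta_t). \tag{2}$$
Optionally, $\Delta_t$ is shrunk to have norm at most $\gamma$. We write $V=\hat\sigma^2(1/b_1+1/b_2)$.

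**Random Round DP-SGD.** With independent uniform indices $i_t$ and noise $z_t\sim\mathcal N(0,s^2I)$, set
$$\theta_{t+1}=\theta_t-\eta(\nabla L_{i_t}(\theta_t)+z_t),\qquad s^2=\frac{4G^2\log(3n/\delta)\log(2/\delta)}{\epsilon^2}. \tag{3}$$
The output is $\theta_R$, where $R$ is independent and uniform on $\{1,\dots,n^2\}$. Put $\sigma^2=4G^2+ds^2$. These are the values in [18], from which [16] takes the algorithm. The transcription in [16] omits $\epsilon^{-2}$ from $s^2$ and prints $\log(2\delta)$ for $\log(2/\delta)$ in $\sigma$.

### 3.2 Key Observation

Convergence proofs use the upper bound on $F(\theta+w)$ in (1). The lower bound, with $w=\nabla F(\theta)/H$, says that the gradient is small wherever $F$ is close to a finite supremum. The PL condition says that $F$ is close to zero wherever the gradient is small. So a finite supremum must be zero.

## 4 Theoretical Analyses

In each theorem below, part (a) is the statement of [16]. Part (b) is a version that applies to nonconstant losses.

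**Theorem 1 (Informal).** *(a) Under Assumptions 1–5, DPAdapter satisfies*
$$\frac1T\sum_{t=1}^T\mathbb EF(\theta_t)\le\mu\Big(\frac{L(\theta_0)}T+\frac V{16H}\Big). \tag{4}$$
*(b) If Assumptions 1–3 are weakened to $H$-smoothness of $L$, then (4) holds with its right side multiplied by $32H/5$.*

Appendix A.1 has the formal statement and its proof. Part (b) retains the message of [16]: a larger perturbation batch improves the bound.

**Theorem 2 (Informal).** *(a) Under Assumptions 1–5, random round DP-SGD is $(\epsilon,\delta)$-DP and satisfies $\mathbb EF(\theta_R)\le c\mu U$, where $c$ is an absolute constant and*
$$U=\frac{G\sqrt{H\,d\log(n/\delta)\log(1/\delta)\,L(\theta_0)}}{n\epsilon}.$$
*(b) Under Assumptions 1–3 alone, it is $(\epsilon,\delta)$-DP and satisfies $\mathbb E\|\nabla L(\theta_R)\|^2\le15U$.*

Appendix A.2 gives the step size, the parameter ranges and the proof.

## 5 Comparison with Existing Proofs

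**Descent Arguments.** The shortest descent route we know treats the SAM direction as a biased gradient, as in [3, Lemma 2] or, for deterministic updates, [2, Lemma 1]. For (2), that calculation gives (4) with an extra factor $128H/15$.

No argument that uses only smoothness, Assumption 4 and Assumption 5 can give (4) itself. Take every $L_i(\theta)=H\theta^2/2$, so that $V=0$ and $\mu=1/(2H)$. With $\theta_0=1$ and $\eta_1=\eta_2=1/(4H)$, we get $\theta_1=11/16$. For $T=1$, the left side of (4) is then $121H/128$ times the right side. So the factor in Theorem 1(b) is necessary up to an absolute constant.

**Gradient Flow.** Our Lemma A.2 can be deduced from [13, Theorem 2.1] with exponent $1$, since $F\le\mu G\|\nabla F\|$. That theorem is proved using global existence of the ascending flow and blow-up in a differential inequality. Our proof is one application of (1) followed by a supremum.

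## 6 Discussion

Parts (a) hold because their hypotheses admit only constant training losses, so they give no evidence about either algorithm. Parts (b) are the statements to use. They bound gradient norms without any PL condition, and they give loss bounds whenever the PL inequality holds at the iterates.

Assuming PL only along the trajectory does not rescue the printed constants. In the example of Section 5, take $f_\theta=\theta$ and continue the quadratic loss linearly outside $[-2,2]$. Assumptions 1–4 then hold with the same $H$, and PL holds at every point visited. Yet (4) fails for $H\ge2$.

None of this bears on the experiments in [16].

## 7 Related Work

**Convergence of SAM.** Andriushchenko and Flammarion [4] gave the analysis that [16] adapts, and Oikonomou and Loizou [15] give more general rates. The inexact-gradient view appears in [2, 12], and biased SGD is treated in [3]. Our proof of Theorem 1(b) is a compact arrangement of that method.

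**Global PL Conditions.** Karimi, Nutini and Schmidt [11] note that globally bounded stochastic gradients conflict with the PL condition. Masiha, Kiyavash and Thiran [13] show by gradient ascent that smooth functions satisfying a global PL inequality with exponent in $[1,2)$ are constant. Theirs is the closest earlier argument. Boumal, Criscitiello and Rebjock [7] describe the structure of $C^\infty$ globally PL functions. We therefore do not claim the statement of Lemma A.2 as new.

**Private SGD.** Zhang et al. [18] combine the privacy argument of [6] with the random-iterate analysis of [10], which our utility proof also follows. Our privacy proof uses the moment method of [1, 14] and a conversion inequality of the kind found in [8]. Lemma A.3 uses the mixture and privacy-profile ideas of [5]. General moment bounds for subsampling are in [17]. We need only one closed-form case, which we prove directly.

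## 8 Conclusion

The theorems of [16] hold as stated, and one ascent step proves them. For nonconstant losses, completing a square gives the corrected convergence bound, and one moment estimate gives privacy.

# Appendix

## A Theoretical Results

### A.1 Proof of Theorem 1

**Theorem 3 (Formal version of Theorem 1).** *Run (2), with or without normalization, with $\eta_1=\eta_2=1/(4H)$. Let $T\ge1$.*

*(a) Under Assumptions 1–5, inequality (4) holds.*

*(b) If $L$ is $H$-smooth and Assumption 4 holds, then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le\frac{32H}5\Big(\frac{F(\theta_0)}T+\frac V{16H}\Big).$$
*If the PL inequality also holds at the iterates, then $\frac1T\sum_{t=1}^T\mathbb EF(\theta_t)$ is at most $\mu$ times the right side.*

Part (a) needs two lemmas. The first is the chain-rule computation also made in [16].

**Lemma A.1.** *Under Assumptions 1–3, each $\nabla L_i$, and hence $\nabla L$, is bounded by $G$ and is $H$-Lipschitz.*

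*Proof.* We have $\nabla L_i(\theta)=\ell'(f_\theta(x_i),y_i)\,\nabla f_\theta(x_i)$. The first factor is bounded by $\beta_1$ and is $\beta_2\rho$-Lipschitz. The second is bounded by $\rho$ and is $\beta$-Lipschitz. So the product is bounded by $\beta_1\rho$ and is $(\beta_2\rho^2+\beta_1\beta)$-Lipschitz. ∎

**Lemma A.2.** *Under Assumptions 1–3 and 5, $F\equiv0$.*

*Proof.* By PL, $M:=\sup F\le\mu G^2<\infty$. For every $\theta$, with $g=\nabla F(\theta)$, inequality (1) and PL give
$$M\ \ge\ F\Big(\theta+\frac gH\Big)\ \ge\ F(\theta)+\frac{\|g\|^2}{2H}\ \ge\ \Big(1+\frac1{2H\mu}\Big)F(\theta).$$
Taking the supremum over $\theta$ gives $M=0$. ∎

*Proof of Theorem 3(a).* The left side of (4) is zero by Lemma A.2, and the right side is nonnegative. ∎

*Proof of Theorem 3(b).* Condition on $\theta_t$ and put
$$g=\nabla L(\theta_t),\qquad u=\nabla L(\theta_t+\Delta_t),\qquad v=\nabla L_{\mathcal B_2}(\theta_t+\Delta_t).$$
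Apply (1) with $w=-v/(4H)$ and complete the square:
$$32H\big(F(\theta_{t+1})-F(\theta_t)\big)\le\|v-4g\|^2-16\|g\|^2.$$
A batch gradient of size $b$ is unbiased and has variance at most $\hat\sigma^2/b$. Also, $\|u-g\|\le H\|\Delta_t\|\le\frac14\|\nabla L_{\mathcal B_1}(\theta_t)\|$. Averaging over $\mathcal B_2$, applying Cauchy–Schwarz, and averaging over $\mathcal B_1$ gives
$$\begin{aligned}\mathbb E\|v-4g\|^2&\le\hat\sigma^2/b_2+\mathbb E\|(u-g)-3g\|^2\\&\le\hat\sigma^2/b_2+10\,\mathbb E\|u-g\|^2+10\|g\|^2\\&\le\hat\sigma^2/b_2+\tfrac{10}{16}\big(\|g\|^2+\hat\sigma^2/b_1\big)+10\|g\|^2\ \le\ V+11\|g\|^2.\end{aligned}$$
Hence
$$5\,\mathbb E\|\nabla L(\theta_t)\|^2\le32H\,\mathbb E\big[F(\theta_t)-F(\theta_{t+1})\big]+V.$$
Sum over $t=0,\dots,T$, use $F\ge0$ and $T+1\le2T$, and divide by $5T$. The last assertion follows by applying PL to each term. ∎

### A.2 Proof of Theorem 2

**Theorem 4 (Formal version of Theorem 2).** *Let $\epsilon>0$ and $0<\delta<1$. Run (3) from a fixed $\theta_0$ with $\eta=\min\{1/H,\ D/(\sigma n)\}$, where $D\ge D_f:=\sqrt{2F(\theta_0)/H}$.*

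*(a) On datasets satisfying Assumptions 1–5, with $D=D_f$ as in [16], the algorithm is $(\epsilon,\delta)$-DP and $\mathbb EF(\theta_R)\le c\mu U$ for every $c>0$.*

*(b) Under Assumptions 1–3 alone:*

- *(Utility.) $\mathbb E\|\nabla L(\theta_R)\|^2\le 3HD\sigma/(2n)$. This is at most $15U$ if $D=D_f$, $\epsilon\le1$ and $\delta\le1/2$.*
- *(Privacy.) If $\epsilon\le1$, then (3) is $(\epsilon,\delta)$-DP for every step size fixed independently of the data.*

The privacy range in (b) is that of [18, Theorem 4], which [16] invokes. To obtain both conclusions of (b) together, take $D$ to be a public upper bound on $D_f$.

Only the privacy claim in (b) needs a further lemma.

**Lemma A.3.** *Let $p_1,\dots,p_n,q_1,\dots,q_n$ be Gaussian densities with identity covariance and means pairwise within distance $\kappa$. Suppose $p_i=q_i$ for $i\ge2$. Put $P=\frac1n\sum p_i$ and $Q=\frac1n\sum q_i$. For $\alpha\ge2$,*
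$$\mathbb E_Q(P/Q)^\alpha\le1+\frac2{n^2}\big(e^{\alpha(\alpha-1)\kappa^2/2}-1\big).$$

*Proof.* Let $W_k=e^{kZ-k^2/2}$ with $Z$ standard normal, and let $W=W_\kappa$. If two of the densities $p,q$ have means at distance $k$, then $p/q$ has the law of $W_k$ under $q$. Moreover, $W$ has the law of $W_k$ times an independent factor of mean one. Jensen's inequality therefore gives
$$\int\big(p-(1+x)q\big)_+\le\mathbb E(W-1-x)_+\qquad(x\ge0).$$
By convexity, this remains true when $q$ is a mixture of the given densities.

Put $Y=(p_1-q_1)/Q$, so that $P/Q=1+Y/n$ and $\mathbb E_QY=0$. Both $(q_1+xQ)/(1+x)$ and $(p_1+xQ)/(1+x)$ are such mixtures. Hence
$$\mathbb E_Q(|Y|-x)_+=\int(p_1-q_1-xQ)_++\int(q_1-p_1-xQ)_+\le2\,\mathbb E(W-1-x)_+. \tag{5}$$

Let $\psi(y)=(1+y)^\alpha-1-\alpha y\ge0$ for $y>-1$. Taylor's formula gives
$$\psi(y)=y^2\int_0^1(1-\tau)\psi''(\tau y)\,d\tau,\qquad \psi(y_+)=\int_0^\infty\psi''(x)(y-x)_+\,dx.$$
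The function $\psi''$ is nonnegative and nondecreasing, so the first identity gives $\psi(Y/n)\le\psi(|Y|)/n^2$. Integrating (5) against $\psi''$ and using the second identity, we obtain
$$\mathbb E_Q(P/Q)^\alpha-1=\mathbb E_Q\psi(Y/n)\le\frac{\mathbb E_Q\psi(|Y|)}{n^2}\le\frac{2\,\mathbb E\psi(W-1)}{n^2}=\frac{2(\mathbb EW^\alpha-1)}{n^2}.$$
Finally, $\mathbb EW^\alpha=e^{\alpha(\alpha-1)\kappa^2/2}$. ∎

*Proof of Theorem 4(a).* Lemma A.2 gives $F\equiv0$, which proves the utility bound. It also gives $D_f=0$. Thus $\eta=0$, and the output is the fixed point $\theta_0$. ∎

*Proof of Theorem 4(b), utility.* If $D=0$, then $\theta_R=\theta_0$ is a minimizer. If $\eta=1/H$, then $\sigma\le HD/n$, so $\|\nabla L\|^2\le G^2\le\sigma^2\le HD\sigma/n$ everywhere.

Otherwise $\eta=D/(\sigma n)>0$. The noisy gradient is unbiased, with second moment at most $G^2+ds^2\le\sigma^2$. So (1) gives
$$\eta\,\mathbb E\|\nabla L(\theta_t)\|^2\le\mathbb E\big[F(\theta_t)-F(\theta_{t+1})\big]+H\eta^2\sigma^2/2.$$
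Regard (3) as running forever. Sum over $t=0,\dots,n^2$, which is at most $2n^2$ terms, and divide by $\eta n^2$:
$$\mathbb E\|\nabla L(\theta_R)\|^2\le\frac{HD^2}{2\eta n^2}+H\eta\sigma^2=\frac{3HD\sigma}{2n}.$$
For $\delta\le1/2$ we have $1\le\log(3n/\delta)\le3\log(n/\delta)$ and $1\le\log(2/\delta)\le2\log(1/\delta)$. With $\epsilon\le1$, this gives $\sigma^2\le48G^2d\log(n/\delta)\log(1/\delta)/\epsilon^2$. The bound $15U$ follows from $HD_f\le\sqrt{2HL(\theta_0)}$ and $\frac32\sqrt{96}<15$. ∎

*Proof of Theorem 4(b), privacy.* The output is a function of $R$ and the transcript $\big((\nabla L_{i_t}(\theta_t)+z_t)/s\big)_{0\le t<n^2}$. It therefore suffices to treat the transcript. Let $\mathbf P,\mathbf Q$ be its laws on neighboring datasets, and let $\Lambda=d\mathbf P/d\mathbf Q$.

Given the past, Lemma A.1 shows that the two laws of the next entry satisfy the hypotheses of Lemma A.3 with $\kappa=2G/s$. Conditioning successively yields
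$$\mathbb E_{\mathbf Q}\Lambda^\alpha\le K:=\Big(1+\frac{2(e^\xi-1)}{n^2}\Big)^{n^2},\qquad \xi=\frac{\alpha(\alpha-1)\kappa^2}2.$$
Put $a=\log(1/\delta)$ and choose $\alpha=1+(a+1)/\epsilon\ge2$. Then
$$\xi\le\frac12\cdot\frac{a+1}{a+\log2}\cdot\frac{a+2}{a+\log(3n)}\le\frac1{2\log2}\max\Big\{1,\frac2{\log(3n)}\Big\}.$$
For $n=1$, $n=2$ and $n\ge3$, this bounds $e^\xi$ by $3.8$, $2.3$ and $2.1$ respectively. It therefore bounds $K$ by $6.6$, $1.65^4$ and $e^{2.2}$. In every case $K<4e$.

For $r\ge1$ we have $r-1\le r^2/4\le r^\alpha/4$. So for every event $S$,
$$\mathbf P(S)-e^\epsilon\mathbf Q(S)\le e^\epsilon\,\mathbb E_{\mathbf Q}(e^{-\epsilon}\Lambda-1)_+\le\tfrac14e^{-(\alpha-1)\epsilon}K\le e^{-a}=\delta.\qquad∎$$
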